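\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\doi}{\mathit{do}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

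\title{Combinatorial Causal Bandits with Hidden Confounders:\\ A Dichotomy of Link Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial causal bandits, a learner intervenes on at most $K$ of $n$ observed variables in each of $T$ rounds. Binary generalized linear models admit $\sqrt T$ regret with a coefficient polynomial in $n$ when no variable is hidden, but hidden variables have been handled only for the linear link. We classify all smooth links that are strictly increasing distribution functions on the line or the half-line, under arbitrary hidden confounding. For the exponential link, which gives the noisy-OR or independent cascade model, we obtain regret $O(m\sqrt{KT\log n})$ up to a term of order $T^{1/3}\log T$. Here $m\le n^2$ is the number of candidate edges, and the graph may be unknown. The lower-order term is also polynomial in $n$ if the graph is known and has bounded out-degree, or if the budget is large enough relative to the outgoing weights. For every other link, the regret is $2^{\Omega(n)}\sqrt T$ for all large $T$, even on a known graph of out-degree two with known weights. The same lower bound holds for the exponential link once hidden variables may have observed parents.
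\end{abstract}

\section{Introduction}

In the causal bandit problem of \citet{LLR16}, a learning agent repeatedly intervenes on a causal model, sees the observed variables, and collects the value of a target variable $Y$. \citet{FC23} introduced combinatorial causal bandits (CCB), where an action is a set of at most $K$ variables. The action set $\cA$ is then exponentially large. They showed that this need not appear in the regret if each variable depends on a weighted sum of its parents through a link function. Such a model is called a binary generalized linear model (BGLM).

Their result for BGLMs assumes that nothing is hidden. For the linear link they also allow certain hidden variables, which can be summed out to leave another linear model. They ask how hidden variables can be included for other links. Summing out is no longer available there. The reward depends on joint moments of all orders of the hidden variables, so the model has exponentially many unknowns again. To our knowledge, the best regret bound that applies to a nonlinear BGLM with arbitrary confounding is the bound $O(\sqrt{|\cA|T})$ for unstructured bandits.

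We answer the question for smooth links that are strictly increasing distribution functions on $\mathbb R$ or $[0,\infty)$. This class contains the logistic, probit, complementary log-log and exponential links. Within it, \emph{the coefficient of $\sqrt T$ in the minimax regret is polynomial in $n$ if and only if the link is $f(z)=1-e^{-cz}$}. Otherwise it is exponential in $n$. If we view $f$ as the law of an activation threshold, confounding is tolerable exactly when thresholds are memoryless.

Our algorithm never estimates the law of the hidden variables. For the exponential link, a round with $Y=0$ leaves all edges among the inactive nodes unexamined. An agent who knows the weights can resample these edges and obtain an exact sample of the set of nodes that could have activated $Y$. This one set gives an importance-weighted estimate for every action. The weights are unknown, however, and regression on the parents is biased by confounding. Learning them by dedicated experiments and plugging them in would give regret $T^{2/3}$. We instead learn them coarsely, expand the estimates to second order in the remaining error, and learn the expansion as a linear bandit while playing only good actions.

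In summary, our contribution includes (a) an algorithm for the exponential link under arbitrary hidden confounding, whose leading regret term $O(m\sqrt{KT\log n})$ holds for every graph and budget; (b) an estimator of confounded noisy-OR weights that needs polynomially many samples under a budget condition, with no knowledge of the graph; (c) an exponential lower bound for every other link in the class; and (d) the same lower bound for the exponential link with hidden mediators.

\section{Related Works}

\noindent{\bf Causal Bandits.}
The closest work is \citet{FC23}, described above. \citet{FXC23} remove knowledge of the graph, and allow hidden variables only in linear models. They also give an exponential lower bound for unrestricted binary models, which BGLMs are meant to avoid. Our lower bound holds inside the BGLM class. \citet{XC23} study pure exploration, both in BGLMs without hidden variables and in nonparametric models with them. \citet{MAC23} assume an additive outcome that is not confounded with its ancestors. \citet{V23}, \citet{YT24} and \citet{Y24} bound the regret of soft interventions in unconfounded structural models. Under confounding, \citet{LB18} use the graph to discard actions, and \citet{ZZ25} use backdoor adjustment in Gaussian models. We allow every pair of variables to be confounded, so no adjustment set need exist.

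\medskip\noindent{\bf Noisy-OR Models and Influence Maximization.}
\citet{HEH11} introduced noisy-OR models with arbitrarily dependent disturbances, and proved that observation and single-variable experiments identify them. Their argument conditions on intermediate variables being zero and then inverts a system of $2^n$ equations. It gives no finite-sample or regret bound. One of our two weight estimators adapts their conditioning step. \citet{FC21} study identifiability of the confounded independent cascade (IC) model from observations, and pose influence maximization under confounding as a question. Regret bounds for online influence maximization \citep{W17,L20,Z22} use edge-level or time-stamped feedback and have no confounders. We use the live-edge representation of \citet{KKT03} and the reverse reachable sets of \citet{BBCL14}.

\medskip\noindent{\bf Linear Bandits and Importance Weighting.}
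Several of our tools are standard. Sampling from a low-variance distribution over surviving policies is due to \citet{D11}. The shifted importance weights are from \citet{KNVM14}, and the multiplicative update is from \citet{CMS07}. Our regression step is the one used for misspecified linear bandits by \citet{LSW20}, with confidence levels in the style of \citet{AO10}. Our second weight estimator is doubly robust in the spirit of \citet{RRZ94}.

\section{Model and Preliminaries}

The observed nodes are $\bV=\{1,\dots,n\}$, where $n\ge2$, with binary values $\bX=(X_1,\dots,X_n)$. The target is $Y=X_n$, and we also write $Y$ for its node. The weights $\theta_{ij}\ge0$ are positive on the edges of a directed acyclic graph in which $Y$ has no children. The agent knows a set $E$ of $m\ge1$ ordered pairs that contains all edges. The set $E$ may have cycles, and taking all pairs means that the graph is unknown.

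A \emph{link} is a strictly increasing, twice continuously differentiable function $f$ on $\cD=\mathbb R$ or $\cD=[0,\infty)$, with infimum $0$ and supremum $1$. It is \emph{exponential} if $\cD=[0,\infty)$ and $f(z)=1-e^{-cz}$ for some $c>0$. The link is known to the agent. In each round a fresh hidden vector $\bU\in\cD^n$ is drawn, and the nodes are generated in topological order by
\begin{equation}\label{eq:model}
\Pr\{X_j=1\mid \bU,\text{ earlier nodes}\}=f\Big(U_j+\sum_i\theta_{ij}X_i\Big).
\end{equation}
The law of $\bU$ is unknown and arbitrary. The coordinate $U_j$ collects the intercept of node $j$ and the input from all its hidden parents. Thus \eqref{eq:model} covers any number of hidden variables without observed ancestors. They may confound a node with its descendants, including $Y$. We call a hidden variable with an observed parent a \emph{hidden mediator}. Mediators appear only in Section~\ref{sec:lower}.

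\begin{assumption}\label{asm:range}
There is a known compact interval $\cZ\subset\cD$ that almost surely contains $U_j$ and $U_j+\sum_i\theta_{ij}$ for every $j$.
\end{assumption}

When $f'>0$, this bounds $f'$ from below and $f',|f''|$ from above on all attainable inputs. It plays the role of Assumptions 1 and 2 of \citet{FC23}.

The action set is $\cA=\{\bS\subseteq\bV\setminus\{Y\}:|\bS|\le K\}$, where $K\ge1$. In round $t$ the agent sets the nodes of some $\bS_t\in\cA$ to $1$ and observes $\bX$. Write $\ell(\bS)=\Pr\{Y=0\mid\doi(\bS)\}$. The \emph{gap} of $\bS$ is $\ell(\bS)-\min_{\cA}\ell$, and the regret over a known horizon $T$ is
\[
R(T)=\E\sum_{t=1}^T\Big(\ell(\bS_t)-\min_{\cA}\ell\Big).
\]

For an exponential link we rescale so that $c=1$, and put $\kappa=e^{-\max\cZ}$. The model then has a live-edge form. Given $\bU$, put each node $j$ in a set $\bA$ independently with probability $1-e^{-U_j}$. Independently, put each $e\in E$ in a set $L$ of live edges with probability $1-e^{-\theta_e}$. We say that $L$ is \emph{drawn with weights $\theta$}. Under $\doi(\bS)$, a node is active (equal to $1$) exactly when it is reachable from $\bA\cup\bS$ along $L$. Let $\bX^{\bS}$ be the outcome and $\bI_{\bS}$ the set of inactive nodes.

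For $Y\in\bW\subseteq\bV$ and $L'\subseteq E$, let $\bR(\bW,L')$ be the set of nodes that reach $Y$ by an $L'$-path inside $\bW$, including $Y$ itself. With $\bR^*=\bR(\bV,L)$ and $\chi=\I\{\bR^*\cap\bA=\emptyset\}$, we have
\begin{equation}\label{eq:loss}
\I\{Y\in\bI_{\bS}\}=\chi\,\I\{\bS\cap\bR^*=\emptyset\},\qquad
\ell(\bS)=\E\big[\chi\,\I\{\bS\cap\bR^*=\emptyset\}\big].
\end{equation}

\section{Algorithm for the Exponential Link}\label{sec:upper}

In this section the link is $f(z)=1-e^{-z}$. Assumption~\ref{asm:range} is all that the leading regret term needs. The next assumption is one way to make the lower-order term polynomial as well.

\begin{assumption}\label{asm:budget}
For every node, the probability that more than $K$ of its outgoing edges are live is at most $1/(64n)$.
\end{assumption}

This holds if $K$ is at least the largest out-degree. With $W=\max_i\sum_j\theta_{ij}$, the probability is at most $(eW/K)^K$. So it also holds if $K\ge\max\{2eW,\log_2(64n)\}$, however dense or deep the graph is.

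We first introduce some notation. Let $\eta=T^{-1/6}$. The initialization phase finds weights $\check\theta\ge0$ that, with high probability, satisfy
\begin{equation}\label{eq:bracket}
\check\theta_e\le\theta_e\le\check\theta_e+\eta/m\qquad\text{for all }e\in E.
\end{equation}
For a distribution $\pi$ on actions and a number $\eps>0$, define
\[
q_\pi(\bR)=\Pr_{\bS'\sim\pi}\{\bS'\cap\bR=\emptyset\},\qquad
F_{\bS}(\bR)=\frac{\I\{\bS\cap\bR=\emptyset\}}{q_\pi(\bR)+\eps}.
\]
Let $\cP=\{P\subseteq E:|P|\le2\}$ and $d=|\cP|\le2m^2$. For $\bW\subseteq\bV$, define $\phi_{\bS}(\bW)\in\mathbb R^{\cP}$ to be zero if $Y\notin\bW$, and otherwise by
\begin{equation}\label{eq:features}
\phi_{\bS}(\bW)_P=\E_{L_0}\sum_{P'\subseteq P}(-1)^{|P\setminus P'|}F_{\bS}\big(\bR(\bW,L_0\cup P')\big),
\end{equation}
where $L_0$ is drawn with weights $\check\theta$. The agent can compute these vectors. Finally, let $\Lambda_*=\ln(5|\cA|)$, and let $l_*$ be the largest integer with $2^{-l_*}\ge\sqrt{d\Lambda_*/T}$.

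\begin{algorithm}[t]
\caption{RR-Elim (stopped after $T$ rounds)}\label{alg:main}
\begin{algorithmic}[1]
\STATE /* Initialization Phase */
\STATE Obtain $\hat\theta$ from Lemma~\ref{lem:init} with $\alpha=\eta/(2m)$. Set $\check\theta_e=\max\{\hat\theta_e-\alpha,0\}$ and $\cB_1=\cA$.
\STATE /* Iterative Phase */
\FOR{$l=1,\dots,l_*$}
\STATE Set $\eps=2^{-l}/\sqrt d$, $\Lambda=\Lambda_*+2(l_*-l)$ and $N=\lceil\Lambda/\eps^2\rceil$.
\STATE Let $\pi=\text{Cover}(\cB_l,\eps,\Lambda)$ (Algorithm~\ref{alg:cover}).
\STATE Play $N$ independent draws from $\pi$. For $\bS\in\cB_l$, let $\hat\phi_{\bS}$ be the average of $\phi_{\bS}(\bI)$ over the $N$ observed inactive sets $\bI$.
\STATE Find a distribution $\nu$ on $\cB_l$ such that, for $\Sigma=\E_{\bS\sim\nu}\hat\phi_{\bS}\hat\phi_{\bS}^\top$, every $\hat\phi_{\bS}$ lies in the range of $\Sigma$ and satisfies $\hat\phi_{\bS}^\top\Sigma^+\hat\phi_{\bS}\le d$.
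\STATE Play $N$ independent draws $\bS_t\sim\nu$, and set $\hat\ell(\bS)=\frac1N\sum_t\hat\phi_{\bS}^\top\Sigma^+\hat\phi_{\bS_t}(1-Y_t)$.
\STATE Set $\cB_{l+1}=\{\bS\in\cB_l:\hat\ell(\bS)\le\min_{\cB_l}\hat\ell+200\cdot2^{-l}\}$.
\ENDFOR
\STATE Play any surviving action in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Cover$(\cB,\eps,\Lambda)$}\label{alg:cover}
\begin{algorithmic}[1]
\STATE Let $\pi_1$ be uniform on $\cB$, and let $N_0=\lceil\Lambda/\eps\rceil$.
\FOR{$t=1,\dots,N_0$}
\STATE Play $\emptyset$ and observe the inactive set $\bI_t$. Draw $\bar L_t$ with weights $\check\theta_e+\eta/m$.
\STATE If $Y\notin\bI_t$, set $g_t\equiv0$. Otherwise set $\bR_t=\bR(\bI_t,\bar L_t)$ and $g_t(\bS)=\I\{\bS\cap\bR_t=\emptyset\}/(q_{\pi_t}(\bR_t)+\eps)$.
\STATE Set $\pi_{t+1}(\bS)\propto\pi_t(\bS)(1+\eps g_t(\bS))$.
\ENDFOR
\RETURN $\pi=\frac1{N_0}\sum_{t\le N_0}\pi_t$.
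\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} eliminates actions in epochs. Its analysis has four components, all proved in Appendix~\ref{app:upper}. The first explains why the inactive set is useful feedback.

\begin{lemma}[Resampling]\label{lem:resample}
Fix $\bS\in\cA$. (i) For each $\bW$, the event $\{\bI_{\bS}=\bW\}$ is determined by $\bA$ and the states of the edges whose tails lie outside $\bW$. (ii) If $Y\in\bI_{\bS}$, then $\bR(\bI_{\bS},L')=\bR(\bV,L')\subseteq\bR^*$ for every $L'\subseteq L$.
\end{lemma}

Thus, if $\theta$ were known, each round with $Y=0$ would yield a sample of $\bR^*$. By \eqref{eq:loss}, playing from $\pi$ thins these samples by the known factor $q_\pi(\bR^*)$, which $F_{\bS}$ undoes. The second component chooses $\pi$ so that this reweighting has constant variance for all surviving actions at once.

\begin{lemma}[Covering Distribution]\label{lem:cover}
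Suppose that \eqref{eq:bracket} holds and $\Lambda\ge\ln|\cA|$. For each $\bS\in\cB$, with probability at least $1-e^{-\Lambda}$ the output $\pi$ of Algorithm~\ref{alg:cover} satisfies
\begin{equation}\label{eq:cover}
\E[\chi F_{\bS}(\bR^*)]\le20.
\end{equation}
\end{lemma}

The third component handles the error in the weights. Put $\delta_e=1-e^{\check\theta_e-\theta_e}$ and $w_P=\prod_{e\in P}\delta_e$. The vector $w\in\mathbb R^{\cP}$ is unknown, but it is the same for all actions.

\begin{lemma}[Linear Surrogate]\label{lem:surrogate}
Suppose that \eqref{eq:bracket} holds, that $\eta^3\le\eps$, and that $\pi$ and $\bS$ satisfy \eqref{eq:cover}. Let $\bI$ be the inactive set in a round whose action is drawn from $\pi$, and let $h=\langle\phi_{\bS}(\bI),w\rangle$. Then
\[
|\E h-\ell(\bS)|\le24\eps,\qquad \E h^2\le142,\qquad |h|\le5/\eps.
\]
\end{lemma}

The importance weights can be as large as $1/\eps$, so a direct bound on the remainder of the expansion gives only $\eta^3/\eps$. The lemma avoids this loss because $\check\theta$ underestimates $\theta$. Every set in the expansion is then a subset of $\bR^*$, and $q_\pi$ can only grow on passing to a subset.

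The last component supplies the coarse weights.

\begin{lemma}[Learning the Weights]\label{lem:init}
Under Assumption~\ref{asm:range}, for each $\alpha\in(0,1]$ there is a procedure that uses at most $\Gamma_0\alpha^{-2}\log(nT)$ rounds and, with probability at least $1-1/T$, returns $\hat\theta$ with $\max_{e\in E}|\hat\theta_e-\theta_e|\le\alpha$. Here
\begin{enumerate}
\item[(a)] $\Gamma_0=n^{O(1)}\kappa^{-O(D_{\rm out})}$ if $E$ is acyclic with out-degree at most $D_{\rm out}$;
\item[(b)] $\Gamma_0=(n/\kappa)^{O(1)}$ for every $E$, if Assumption~\ref{asm:budget} is known to hold;
\item[(c)] $\Gamma_0=n^{O(1)}\kappa^{-O(n)}$ in all cases.
\end{enumerate}
\end{lemma}

For (b), we estimate $\theta_{ij}$ by comparing $\doi(\{i\})$ with an intervention on a random set that imitates the other live edges out of $i$. This uses earlier estimates, so errors could multiply along the graph. We choose the statistic so that its bias is a product of two small errors, which keeps them from growing.

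\begin{theorem}[Regret Bound of RR-Elim]\label{thm:upper}
Let the link be exponential. Under Assumption~\ref{asm:range}, for every acyclic graph with edges in $E$, every $K\ge1$ and every law of $\bU$, Algorithm~\ref{alg:main} has
\[
R(T)\le Cm\sqrt{T\log|\cA|}+\Gamma\,T^{1/3}\log(nT),
\]
where $C$ is an absolute constant and $\Gamma=O(m^2\Gamma_0)$.
\end{theorem}

\noindent{\bf Remarks.}
Since $|\cA|\le n^K$, the leading term is $O(m\sqrt{KT\log n})$. It does not involve $\kappa$, the depth, the smallest weight or the hidden variables. The whole bound is polynomial in $n$ and $1/\kappa$ in case (b), and in case (a) with bounded out-degree. Outside these cases our bound on $\Gamma$ can be exponential. A similar dependence occurs without confounders in \citet{FC23}, whose initialization length depends on a constant that they bound from below by a quantity exponentially small in the out-degree.

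If the weights are known, we skip the initialization and take $\check\theta=\theta$ and $\cP=\{\emptyset\}$. The same proof then gives $R(T)=O(\sqrt{KT\log n})$, the rate of learning with full information. Our guarantees concern regret only: the algorithm enumerates $\cA$ and is not computationally efficient.

\section{Lower Bound for All Other Links}\label{sec:lower}

Consider a node $X$ with one observed parent $Z$ and a hidden state $v$, and let $r_z(v)=\Pr\{X=1\mid Z=z,v\}$. For an edge of weight $b$ we have $r_z(v)=f(v+bz)$. If $f$ is exponential, then $r_1$ is an affine function of $r_0$. A change in the law of $v$ that is invisible at $Z=0$ is then invisible at $Z=1$. No other link has this property, and a hidden mediator destroys it.

\begin{lemma}[A Hidden Response]\label{lem:gadget}
Suppose that $f$ is not exponential, or that a hidden mediator may be placed between $Z$ and $X$. There is $c_0\in(0,1)$ such that for every $\tau>0$ there are weights, hidden states $v_0,\dots,v_3$ and numbers $\lambda_1,\lambda_2,\lambda_3\in[-1,1]$ with $r_0(v_0)\le\tau$, $r_1(v_0)=c_0$, and
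\[
\sum_{i=1}^3\lambda_i=\sum_{i=1}^3\lambda_ir_0(v_i)=0,\qquad \beta:=\sum_{i=1}^3\lambda_ir_1(v_i)>0.
\]
\end{lemma}

We take $K$ groups of $M$ such pairs $(Z,X)$, and arrange that the optimal actions choose one $Z$ from each group. We then perturb the hidden law by a product of $K$ signed measures, one for each node of a secret action. This changes the outcome of the secret action and of no other action. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $f$ be a link that is not exponential. There is $c>0$ such that for every integer $M\ge2$ there are a compact interval $\cZ$ and a constant $C$ with the following property. For every $K\ge2$ there is a weighted graph with $n=2K(M+1)+1$ observed nodes and out-degree at most two on which, for every $T\ge C^K$, every algorithm has
\[
R(T)\ge n^{-2}(cM)^{K/2}\sqrt T
\]
for some law of $\bU$ that satisfies Assumption~\ref{asm:range}. The algorithm may know the graph and its weights. The same holds for exponential $f$ if $KM$ hidden mediators are allowed.
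\end{theorem}

Let $R^*_{f,\cZ}(n,T)$ be the minimax regret in model \eqref{eq:model} under Assumption~\ref{asm:range}, for the worst budget and the worst known graph on $n$ nodes.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
If $f$ is exponential, then $\limsup_{T\to\infty}R^*_{f,\cZ}(n,T)/\sqrt T=O(n^{5/2})$ for every $\cZ$. For every other link there is an interval $\cZ$, independent of $n$, such that $\liminf_{T\to\infty}R^*_{f,\cZ}(n,T)/\sqrt T\ge2^{\Omega(n)}$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:upper} with $m\le n^2$ and $|\cA|\le2^n$. For the second, fix $M$ with $cM\ge4$ in Theorem~\ref{thm:lower}, take $K=\lfloor(n-1)/(2M+2)\rfloor$, and pad the graph with isolated nodes.
\end{proof}

\noindent{\bf Remarks.}
The hard graphs have $|\cA|\le(10M)^K$. The lower bound therefore matches the unstructured rate $\sqrt{|\cA|T}$ up to a factor $2^{O(K)}n^2$. With the exponential link and no mediators, the same graphs fall under both polynomial cases of Theorem~\ref{thm:upper}, so the link alone causes the separation. Taking $T=\lceil C^K\rceil$ shows that for each other link there is $\eps>0$ for which even regret $\mathrm{poly}(n)\,T^{1/2+\eps}$ is impossible. The construction uses the freedom in the joint law of $\bU$. We do not claim that this law is itself generated by a small BGLM.

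\section{Conclusion and Future Work}

Among smooth, strictly increasing distribution functions on the line or the half-line, the exponential link is the only one for which CCB under arbitrary hidden confounding has a polynomial leading regret term. With hidden mediators, no link in the class has one.

Several questions remain. We do not know whether the lower-order term in Theorem~\ref{thm:upper} can be made polynomial for all graphs and budgets, or whether its factor $m$ is optimal. Links on a bounded interval, such as the linear link, lie outside our classification. Since the IC reward is submodular, one may also look for a polynomial-time algorithm with a similar bound on the $(1-1/e)$-approximation regret.

\appendix
\section*{Appendix}

\section{Proofs for the Exponential Link (Section~\ref{sec:upper})}\label{app:upper}

We use two standard facts. The first is Bernstein's inequality: the mean of $N$ i.i.d.\ variables with variance at most $v$ and absolute value at most $b$ is, with probability at least $1-2e^{-\Lambda}$, within $\sqrt{2v\Lambda/N}+4b\Lambda/(3N)$ of its expectation. The second is the theorem of \citet{KW60}: any finite set of vectors in $\mathbb R^d$ carries a distribution whose second moment matrix $\Sigma$ has every vector $x$ of the set in its range, with $x^\top\Sigma^+x\le d$. Here $\Sigma^+$ is the pseudoinverse. So the distribution $\nu$ in Algorithm~\ref{alg:main} exists.

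\subsection{Proof of the Resampling Property (Lemma~\ref{lem:resample})}

We have $\bI_{\bS}=\bW$ exactly when three conditions hold: $\bW$ is disjoint from $\bA\cup\bS$; every node outside $\bW$ is reachable from $\bA\cup\bS$ by a live path outside $\bW$; and no live edge goes from $\bV\setminus\bW$ into $\bW$. This proves (i). If $Y$ is inactive, then so is every node with a live path to $Y$. Hence every $L'$-path to $Y$ lies inside $\bR^*\subseteq\bI_{\bS}$, which proves (ii). \qed

\subsection{Proof of the Covering Property (Lemma~\ref{lem:cover})}

Give each action of $\cB$ initial weight $1$, and multiply the weight of $\bS'$ by $1+\eps g_t(\bS')$ in round $t$. Since $\sum_{\bS'}\pi_t(\bS')g_t(\bS')\le1$, the final total weight is at most $|\cA|(1+\eps)^{N_0}\le e^{2\eps N_0}$. Put $y_t=\eps g_t(\bS)\in[0,1]$. Using $1+y\ge2^y$ on $[0,1]$, we get $\sum_ty_t\le3\eps N_0$.

Let $\E_t$ denote expectation given the rounds before $t$. Convexity gives $\E_te^{-y_t}\le\exp(-(1-e^{-1})\E_ty_t)$. So $\exp\sum_{t}\big((1-e^{-1})\E_ty_t-y_t\big)$ has expectation at most $1$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,
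\[
(1-e^{-1})\sum_t\E_ty_t\le\sum_ty_t+\Lambda\le4\eps N_0,
\qquad\text{and hence}\qquad \frac1{N_0}\sum_t\E_tg_t(\bS)\le7.
\]
The map $q\mapsto1/(q+\eps)$ is convex, and $q_\pi$ is the average of the $q_{\pi_t}$. Therefore, for fresh independent $\bI_\emptyset$ and $\bar L$,
\[
\E\big[\I\{Y\in\bI_\emptyset\}F_{\bS}(\bR(\bI_\emptyset,\bar L))\big]\le7.
\]
By \eqref{eq:bracket}, an edge is no more likely to be live under $\theta$ than under $\check\theta+\eta/m$, and at most $e^{\eta/m}$ times as likely to be dead. Drawing $\bar L$ with weights $\theta$ instead thus multiplies the left side by at most $e^\eta\le e$. By Lemma~\ref{lem:resample}(i), we may then replace this independent draw by $L$ itself. By Lemma~\ref{lem:resample}(ii), the result is $\E[\chi F_{\bS}(\bR^*)]$, which is therefore at most $7e<20$. \qed

\subsection{Proof of the Surrogate Bounds (Lemma~\ref{lem:surrogate})}

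By \eqref{eq:bracket}, $\delta_e\ge0$ and $\sum_e\delta_e\le\eta\le1$. We may write $L=L_0\cup L_1$, where $L_0$ is drawn with weights $\check\theta$ and $L_1$ independently contains each $e$ with probability $\delta_e$. Let $s=|L_1|$. Its falling factorials $(s)_k=s(s-1)\cdots(s-k+1)$ satisfy $\E(s)_k\le\eta^k$. For $\bW\ni Y$, define
\[
\Xi(\bW)=\sum_{P\subseteq L_1,\,|P|\le2}\ \sum_{P'\subseteq P}(-1)^{|P\setminus P'|}F_{\bS}\big(\bR(\bW,L_0\cup P')\big).
\]
This sum has $1+2s+4\binom s2=1+2s^2$ terms, each of absolute value at most $1/\eps$. Since $\Pr\{P\subseteq L_1\}=w_P$, we have $\langle\phi_{\bS}(\bW),w\rangle=\E\,\Xi(\bW)$ for each fixed $\bW\ni Y$. As $\E s^2\le2$, this gives $|h|\le5/\eps$.

Now let $(\bA,L_0,L_1)$ be the randomness of the round itself, and let $\bS'\sim\pi$ be its action. The variable $\Xi(\bW)$ depends only on edges inside $\bW$. Parts (i) and (ii) of Lemma~\ref{lem:resample} give, in turn,
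\[
h=\E\big[\I\{Y\in\bI\}\,\Xi(\bI)\mid\bS',\bI\big]=\E\big[\I\{Y\in\bI\}\,\Xi(\bV)\mid\bS',\bI\big].
\]
Write $\Xi=\Xi(\bV)$, $q^*=q_\pi(\bR^*)$ and $F^*=F_{\bS}(\bR^*)$. Averaging over $\bS'$ by \eqref{eq:loss}, and using Jensen's inequality for the second moment, we obtain
\[
\E h=\E[\chi q^*\Xi],\qquad \E h^2\le\E[\chi q^*\Xi^2].
\]

If $s\le2$, then $\Xi=F^*$ by inclusion--exclusion. For any $s$, each set $\bR$ that occurs in $\Xi$ is contained in $\bR^*$. Hence $q_\pi(\bR)\ge q^*$ and $q^*F_{\bS}(\bR)\le1$. It follows that
\[
q^*F^*\le1,\qquad q^*|\Xi|\le1+2s^2,\qquad q^*\Xi^2\le(1+2s^2)^2/\eps.
\]
For $s\ge3$ we have $2+2s^2\le4(s)_3$ and $(1+2s^2)^2\le61((s)_3+(s)_4)$. Therefore
\[
\big|\E h-\E[\chi q^*F^*]\big|\le4\eta^3\le4\eps,\qquad
\E h^2\le\E[\chi F^*]+122\eta^3/\eps\le142.
\]
Finally, \eqref{eq:loss} and \eqref{eq:cover} give $\ell(\bS)-\E[\chi q^*F^*]=\eps\,\E[\chi F^*]\in[0,20\eps]$. \qed

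\subsection{Proof of the Weight Estimates (Lemma~\ref{lem:init})}

A \emph{query} asks for the mean of a $[0,1]$-valued function of $\bX$ under a possibly random action. We make $O(n^2)$ adaptive queries, each answered from fresh rounds. By Hoeffding's inequality, spending $O(\xi^{-2}\log(nT))$ rounds on a query of accuracy $\xi$ makes all answers accurate with probability at least $1-1/T$. We assume that they are.

We use two observations. First, each node is inactive with conditional probability at least $\kappa$, so $\Pr\{\bW\subseteq\bI_\emptyset\}\ge\kappa^{|\bW|}$ for every $\bW$. Second, for fixed $\bS$ and any function $g$, the variable $(1-X_i^{\bS})g(\bX^{\bS})$ does not depend on the edges leaving $i$. Also, $\bX^{\{i\}}=\bX^\emptyset$ whenever $X_i^\emptyset=1$, so for every function $\psi$,
\begin{equation}\label{eq:contrast}
a(\psi):=\E[\psi\mid\doi(\{i\})]-\E[X_i\psi\mid\doi(\emptyset)]=\E\big[(1-X_i^\emptyset)\psi(\bX^{\{i\}})\big].
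\end{equation}

\paragraph{Step 1: Case (a).}
This step adapts the conditioning argument of \citet{HEH11}. Fix a node $i$ other than $Y$, and list its out-neighbors in $E$ as $j_1,j_2,\dots$ in topological order. Let $\psi_k=\prod_{r\le k}(1-X_{j_r})$ and $b_k=\E[(1-X_i)\psi_k\mid\doi(\emptyset)]$. Every path from $i$ to one of $j_1,\dots,j_k$ starts with one of the edges $(i,j_1),\dots,(i,j_k)$. So $\psi_k(\bX^{\{i\}})=1$ exactly when $\psi_k(\bX^\emptyset)=1$ and these $k$ edges are dead. Hence
\[
a(\psi_k)=b_k\exp\Big(-\sum_{r\le k}\theta_{ij_r}\Big),\qquad b_k\ge a(\psi_k)\ge\kappa^{2k+1}.
\]
Queries of accuracy $\xi=\alpha\kappa^{2D_{\rm out}+1}/16$ determine $\ln(b_k/a(\psi_k))$ within $\alpha/2$. Consecutive differences determine the weights within $\alpha$.

\paragraph{Step 2: Case (b), given a topological order.}
Suppose that $1,\dots,n$ is a topological order. At the cost of a factor $O(n^4)$ in $\Gamma_0$, assume $\alpha\le1/(64n^2)$. We estimate $\theta_{ij}$ for all $i<j$, in increasing order of $j-i$. Fix $i<j$ and let $\bB=\{i+1,\dots,j-1\}$. By induction we have nonnegative estimates $\hat\theta_{ik},\hat\theta_{kj}$ with error at most $\alpha$ for all $k\in\bB$. Define
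\[
\psi(\bX)=(1-X_j)\exp\Big(\sum_{k\in\bB}\hat\theta_{kj}X_k\Big)\in[0,2/\kappa],\qquad
b(\bC)=\E[(1-X_i)\psi\mid\doi(\bC)]\quad(\bC\subseteq\bB).
\]
Put $Q=\exp(-U_j-\sum_{k<i}\theta_{kj}X_k^\emptyset)\ge\kappa$ and $g(\bX)=\exp\sum_{k\in\bB}(\hat\theta_{kj}-\theta_{kj})X_k$. Then $|g-1|\le2n\alpha$.

An intervention $\bS\subseteq\{i\}\cup\bB$ does not change the nodes before $i$. Condition on $\bU$, on $\bA\cap\{1,\dots,j-1\}$ and on the edges among $1,\dots,j-1$. The conditional mean of $\psi(\bX^{\bS})$ is then $Q\exp(-\theta_{ij}X_i^{\bS})g(\bX^{\bS})$. With \eqref{eq:contrast}, this gives
\[
b(\bC)=\E\big[(1-X_i^\emptyset)Q\,g(\bX^{\bC})\big],\qquad
a(\psi)=e^{-\theta_{ij}}\,\E\big[(1-X_i^\emptyset)Q\,g(\bX^{\{i\}})\big].
\]
Let $\bC_i=\{k\in\bB:(i,k)\in L\}$. The outcomes $\bX^{\{i\}}$ and $\bX^{\bC_i}$ agree on $\bB$. For fixed $\bC$ we have $X_i^{\bC}=X_i^\emptyset$, so the variable $(1-X_i^\emptyset)Qg(\bX^{\bC})$ is independent of $\bC_i$. With $b_0=\E[(1-X_i^\emptyset)Q]\ge\kappa^2$, we conclude that
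\begin{equation}\label{eq:dr}
a(\psi)=e^{-\theta_{ij}}\,\E\,b(\bC_i),\qquad |b(\bC)-b_0|\le2n\alpha b_0\quad\text{for all }\bC\subseteq\bB.
\end{equation}

Draw a set $\hat{\bC}$ by including each $k\in\bB$ independently with probability $1-e^{-\hat\theta_{ik}}$, and replace it by $\emptyset$ if it has more than $K$ elements. This is a feasible action. By Assumption~\ref{asm:budget}, the total variation distance between the laws of $\hat{\bC}$ and $\bC_i$ is at most $n\alpha+1/(64n)\le1/(32n)$. Let $\bar b=\E\,b(\hat{\bC})$. By \eqref{eq:dr},
\[
|\bar b-\E\,b(\bC_i)|\le\frac{4n\alpha b_0}{32n}=\frac{\alpha b_0}8.
\]
Both $\bar b$ and $\E\,b(\bC_i)$ are at least $b_0/2$. Hence $|\ln(\bar b/a(\psi))-\theta_{ij}|\le\alpha/4$, and $\bar b,a(\psi)\ge\kappa^3/2$. After scaling $\psi$ by $\kappa/2$, three queries of accuracy $\xi=\alpha\kappa^4/64$ give $\bar b$ and $a(\psi)$ with relative error at most $\alpha/8$. Let $\hat\theta_{ij}$ be the positive part of the logarithm of their estimated ratio. Its error is at most $3\alpha/4$, which completes the induction.

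\paragraph{Step 3: Finding an order.}
Given an order, Step 2 proves (b), and Step 1 applied to all forward pairs proves (c). Let $\xi\le\alpha$ be the accuracy that the relevant step needs, and put $\xi'=\kappa^2\xi/(8n^2)$. Estimate each effect $\E[X_j\mid\doi(\{i\})]-\E[X_j\mid\doi(\emptyset)]$, for $i\ne j$ and $i\ne n$, within $2\xi'$. Draw an arrow $i\to j$ if the estimate exceeds $2\xi'$. Every arrow points to a true descendant. We can therefore choose an order in which all arrows point forward and $Y$ is last.

If a true edge $(i,j)$ points backward, its effect is at most $4\xi'$. This effect is at least
\[
\Pr\{X_i^\emptyset=X_j^\emptyset=0,\ (i,j)\in L\}\ge\kappa^2(1-e^{-\theta_{ij}}).
\]
So the edge is live with probability at most $\xi/(2n^2)$. In particular $\theta_{ij}\le\alpha$, and we output $0$ for all backward pairs. Deleting the backward edges preserves the assumptions and changes each interventional law by at most $\xi/2$ in total variation. Answers of accuracy $\xi/2$ in the true model thus have accuracy $\xi$ in the pruned model, for which the order is valid. Running the relevant step on these answers estimates all forward weights. \qed

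\subsection{Proof of the Regret Bound (Theorem~\ref{thm:upper})}

If $l_*\le0$, then $T<4d\Lambda_*$ and $R(T)\le T\le2\sqrt{d\Lambda_*T}$. Assume $l_*\ge1$. The initialization uses at most $4m^2\Gamma_0T^{1/3}\log(nT)$ rounds and gives \eqref{eq:bracket} with probability at least $1-1/T$. Its failure adds at most $1$ to the regret, so we condition on \eqref{eq:bracket}. To define the events below, we let all epochs finish even if they pass round $T$.

Fix an epoch $l$ and condition on the past. We have $\eps\ge T^{-1/2}=\eta^3$ and $\sqrt d\,\eps\le1$. By Lemmas~\ref{lem:cover} and~\ref{lem:surrogate} and Bernstein's inequality, with probability at least $1-3|\cA|e^{-\Lambda}$ every $\bS\in\cB_l$ satisfies
\begin{equation}\label{eq:linear}
|\langle\hat\phi_{\bS},w\rangle-\ell(\bS)|\le\big(24+\sqrt{284}+20/3\big)\eps\le48\eps.
\end{equation}
Condition on vectors $\hat\phi_{\bS}$ with this property, and let $k(\bS,\bS')=\hat\phi_{\bS}^\top\Sigma^+\hat\phi_{\bS'}$. For $\bS'\sim\nu$,
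\[
|k(\bS,\bS')|\le d,\qquad \E\,k(\bS,\bS')^2\le d,\qquad
\E\big[k(\bS,\bS')\langle\hat\phi_{\bS'},w\rangle\big]=\langle\hat\phi_{\bS},w\rangle.
\]
By \eqref{eq:linear} and the Cauchy--Schwarz inequality, the bias of $\hat\ell(\bS)$ is at most $48(1+\sqrt d)\eps$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ its deviation from its mean is at most $\sqrt{2d}\,\eps+\frac43d\eps^2\le3\sqrt d\,\eps$. Call the epoch \emph{good} if $|\hat\ell-\ell|\le100\cdot2^{-l}$ on $\cB_l$. The probability that it is not good is at most $5|\cA|e^{-\Lambda}\le4^{-(l_*-l)}$.

Let $l'$ be the first epoch that is not good, with $l'=l_*+1$ if there is none. By induction, for each $l\le l'$ the set $\cB_l$ contains an optimal action, and all its actions have gap at most $800\cdot2^{-l}$. Later sets are subsets of $\cB_{l'}$. Outside the calls to Cover, the iterative phase plays only surviving actions. Writing $\Lambda_l=\Lambda_*+2(l_*-l)$, its regret is therefore at most
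\[
\sum_{l=1}^{l_*}\big\lceil\Lambda_l\sqrt d\,2^l\big\rceil+\sum_{l=1}^{l_*}2\big\lceil\Lambda_ld\,4^l\big\rceil\cdot800\cdot2^{-l}+800\,T\,\E\,2^{-l'}.
\]
The two sums are $O(d\Lambda_*2^{l_*})$. Moreover, $\E\,2^{-l'}\le2^{-l_*-1}+\sum_{l\le l_*}4^{-(l_*-l)}2^{-l}\le3\cdot2^{-l_*}$. By the choice of $l_*$, the total is $O(\sqrt{d\Lambda_*T})=O(m\sqrt{T\log|\cA|})$. \qed

\section{Proofs for the Lower Bound (Section~\ref{sec:lower})}\label{app:lower}

\subsection{Proof of the Hidden Response (Lemma~\ref{lem:gadget})}

If $1,r_0,r_1$ are linearly independent functions of $v$, then some three states $v_1,v_2,v_3$ give a nonsingular evaluation matrix, and the numbers $\lambda_i$ exist. It suffices to obtain this independence together with a suitable $v_0$. Note that $1$ and $f$ are independent.

Let $\cD=\mathbb R$. Choose $v_0<0$ with $f(v_0)\le\tau$, and put $b=-v_0$ and $c_0=f(0)$. If $f(\cdot+b)$ were an affine function of $f$, the limits at $\pm\infty$ would force $f(\cdot+b)=f$. This contradicts strict monotonicity.

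Let $\cD=[0,\infty)$ and let $f$ not be exponential. Suppose that $f(\cdot+b)$ is an affine function of $f$ for every $b>0$. Evaluating at $0$ and at infinity gives $1-f(v+b)=(1-f(v))(1-f(b))$ for all $v,b\ge0$. Then $f$ is exponential, a contradiction. So some $b>0$ gives independence, and we take $v_0=0$ and $c_0=f(b)$.

Finally, let $f(z)=1-e^{-z}$. Join $Z$ to $X$ through a hidden mediator, with weight $\ln2$ on both edges. The state $v=(u,u')$ consists of the hidden inputs of the mediator and of $X$. Then $1-r_z(v)=e^{-u'}(1+2^{-z}e^{-u})/2$. So $1,r_0,r_1$ span the independent functions $1,e^{-u'},e^{-u-u'}$. Take $v_0=(0,0)$ and $c_0=1/4$. \qed

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

\paragraph{Step 1: The base model.}
The increments $f(j+1)-f(j)$, for integers $j\ge0$, are positive and tend to zero. Let $j_0$ be their last maximizer, and put
\[
\Delta_j=f(j_0+j+1)-f(j_0+j),\qquad \Delta'=\Delta_0-\max_{j\ge1}\Delta_j>0.
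\]
Take $c_0$ from Lemma~\ref{lem:gadget}, and choose $y_0$ with $f'(y_0)>0$. Define
\[
\tau_0=c_0(1-c_0)\Delta'/20,\qquad \gamma=c_0^2\Delta'/48,\qquad \omega=\Delta_0\Delta'/4.
\]
These constants depend only on $f$. Apply Lemma~\ref{lem:gadget} with $\tau=\tau_0/M$. Choose $u^0,u^1\in\cD$ with $0<f(u^1)\le\tau$ and $f(u^0)\le f(u^1)/2$. For $k\in[K]$ and $a\in[M]$, the observed nodes are as follows.
\begin{itemize}
\item The \emph{seed} $Z_{k,a}$ has no observed parent. Its hidden input is uniform on $\{u^0,u^1\}$.
\item The node $X_{k,a}$ responds to $Z_{k,a}$ as in Lemma~\ref{lem:gadget}. Its hidden state equals each of $v_1,v_2,v_3$ with probability $\tau$, and $v_0$ otherwise.
\item The node $G_k$ is $1$ with probability $f(j_0+\sum_aX_{k,a})$.
\item The node $H_k$ is $1$ with probability $f(j_0+G_k+H_{k-1})$, where $H_0=0$.
\item The target $Y$ is $1$ with probability $f(y_0+\vartheta\Phi)$, where $\Phi=2\sum_{k,a}Z_{k,a}+\sum_kG_k+\gamma H_K$.
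\end{itemize}
In the base model all hidden inputs and states listed here are independent. Every out-degree is at most two.

We have $0\le\Phi\le n$. Set $\vartheta=c_1^K/n^2$. If $c_1\in(0,1)$ is small enough in terms of $f$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\big|f(y_0+\vartheta\Phi)-f(y_0)-f'(y_0)\vartheta\Phi\big|\le\tfrac12f'(y_0)\vartheta\gamma\,\omega^K.
\end{equation}
Since $\vartheta\Phi\le1$, all inputs lie in a compact interval $\cZ$ that depends only on $f$ and $M$.

Let $\zeta\le\tau$ be the probability that a seed is active without intervention. Let $\rho_1$ and $\rho_0$ be the probabilities of $X_{k,a}=1$ with and without intervention on its seed. Then $|\rho_1-c_0|\le3\tau$ and $\rho_0\le5\tau$. Hence
\[
c_0/2\le\rho_1\le(1+c_0)/2,\qquad \rho_1-\rho_0\ge c_0/4,\qquad M\rho_0\le c_0\Delta'/4.
\]
For $J\sim\mathrm{Bin}(M-1,\rho_0)$, put $\bar\Delta=\E\Delta_J$. Then $\bar\Delta\ge\Delta_0-c_0\Delta'/4\ge\Delta_0/2$.

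\paragraph{Step 2: There are $M^K$ optimal actions.}
For $\ba\in[M]^K$ let $\bS_{\ba}=\{Z_{k,a_k}:k\in[K]\}$. By symmetry these actions have the same reward. To see that they are optimal, build any action one node at a time, adding its seeds first, and follow the mean of $\Phi-\gamma H_K$.

The first seed of a group adds $g=2(1-\zeta)+(\rho_1-\rho_0)\bar\Delta\ge3/2$. For a later seed in the same group, $\bar\Delta$ is replaced by $\E\Delta_{J'}$, where $J'$ counts the other active nodes $X_{k,a}$ of the group. Since $\Pr\{J'\ge1\}\ge\rho_1$, we have $\E\Delta_{J'}\le\Delta_0-c_0\Delta'/2$. Such a seed adds at most $g-c_0^2\Delta'/16=g-3\gamma$. A node that is not a seed affects at most one $G_k$ and adds at most $1\le g-3\gamma$. An unused unit of budget adds nothing.

Thus the mean of $\Phi-\gamma H_K$ under $\bS_{\ba}$ exceeds its mean under any action not of this form by at least $3\gamma$. For $\Phi$ the margin is at least $2\gamma$. By \eqref{eq:taylor}, every $\bS_{\ba}$ is optimal.

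\paragraph{Step 3: A perturbation that only one action can see.}
View $\lambda$ as a signed measure on the states, with no mass at $v_0$. Define a signed measure $\lambda'$ on $\{u^0,u^1\}$ by
\[
\lambda'(u^0)=\frac{f(u^1)}{f(u^1)-f(u^0)},\qquad \lambda'(u^1)=\frac{-f(u^0)}{f(u^1)-f(u^0)}.
\]
It has total mass $1$, it integrates $f$ to zero, and $|\lambda'|\le2$.

Fix $\ba$ and a real number $s$. Form the product measure that has the factor $\lambda'\otimes\lambda$ on the hidden variables of each pair $(Z_{k,a_k},X_{k,a_k})$, and the base law on those of all other pairs. Model $\ba$ is obtained by adding $s\beta^{-K}$ times this measure to the base hidden law. The added measure has total mass zero. Its density with respect to the base law is at most $|s|(4/(\tau\beta))^K$ in absolute value. So model $\ba$ is well defined when
\begin{equation}\label{eq:small}
|s|\le(\tau\beta/4)^K.
\end{equation}

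Fix an action $\bS$. Given the hidden inputs and states, the pairs are independent. The remaining nodes are generated from the pairs in the same way in all models. The change in the law of the pairs is therefore a product, whose factor for $(Z,X)=(Z_{k,a_k},X_{k,a_k})$ is
\[
\mu_k(z,x)=\sum_{u,v}\lambda'(u)\lambda(v)\Pr\{Z=z,X=x\mid u,v,\doi(\bS)\}.
\]
If $X\in\bS$, the probability does not depend on $v$, so $\mu_k=0$. If neither node is in $\bS$, then $\mu_k(1,x)=0$ because $\lambda'$ integrates $f$ to zero, and $\mu_k(0,x)=0$ because $\lambda$ integrates $1$ and $r_0$ to zero. If only $Z$ is in $\bS$, then $\mu_k(1,x)=\beta(2x-1)$.

As $|\bS|\le K$, every action other than $\bS_{\ba}$ has exactly the same law of observations in model $\ba$ as in the base model. Under $\bS_{\ba}$, the values $x_k=X_{k,a_k}$ are independent Bernoulli$(\rho_1)$ in the base model, and the likelihood ratio of the whole observation is $1+\Psi$, where
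\[
\Psi=s\prod_{k=1}^K\frac{2x_k-1}{\rho_1^{x_k}(1-\rho_1)^{1-x_k}},\qquad |\Psi|\le|s|C_1^K,\qquad C_1=\frac2{\min\{c_0,1-c_0\}}.
\]

\paragraph{Step 4: The perturbation changes the reward.}
In this step, expectations refer to the base model under $\bS_{\ba}$. The reward of $\bS_{\ba}$ changes by $\E[Y\Psi]=sD$, where
\[
D=\sum_{x\in\{0,1\}^K}\E[Y\mid x]\prod_k(2x_k-1)
\]
is the coefficient of $x_1\cdots x_K$ in the multilinear polynomial $\E[Y\mid x]$. By symmetry, $D$ does not depend on $\ba$.

The function $g_k=\E[G_k\mid x]$ is affine in $x_k$ with slope $\bar\Delta$, and does not depend on the other coordinates. Given $x$, the variables $G_k$ and $H_{k-1}$ are independent. So $h_k=\E[H_k\mid x]$ satisfies
\[
h_k=f(j_0)+\Delta_0(g_k+h_{k-1})+(\Delta_1-\Delta_0)g_kh_{k-1},\qquad h_0=0.
\]
The coefficient of $x_1\cdots x_K$ in $h_K$ is thus $\Delta_0(\Delta_1-\Delta_0)^{K-1}\bar\Delta^K$, which has absolute value at least $(2\omega)^K$. Since $K\ge2$, the other terms of $\E[\Phi\mid x]$ do not contain this monomial. The remainder in \eqref{eq:taylor} contributes at most $2^K$ times its bound to $D$. Therefore
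\[
|D|\ge\tfrac12f'(y_0)\vartheta\gamma(2\omega)^K\ge c_2^K/n^2,
\]
where $c_2>0$ depends only on $f$.

\paragraph{Step 5: Change of measure.}
We finish with the standard argument for unstructured bandits \citep[Chapter 15]{LS20}. Let $N=M^K\ge4$. Give $s$ the sign of $D$, with $|s|=\frac14C_1^{-K}\sqrt{N/T}$. Put $C=M(4/(\tau\beta))^2$. For $T\ge C^K$, both \eqref{eq:small} and $|\Psi|\le1/4$ hold.

Fix an algorithm, and choose $\ba$ so that it plays $\bS_{\ba}$ at most $T/N$ times in expectation in the base model. One play of $\bS_{\ba}$ has Kullback--Leibler divergence $\E[-\ln(1+\Psi)]\le\E[-\Psi+\Psi^2]\le N/(16T)$ from the base model to model $\ba$. Other actions have divergence zero. By the chain rule, the divergence between the two histories is at most $1/16$. By Pinsker's inequality, their total variation distance is less than $1/4$.

In model $\ba$, the algorithm thus plays $\bS_{\ba}$ at most $T/N+T/4\le T/2$ times in expectation. By Steps 2--4, every other action has gap at least $sD$ in that model. Hence
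\[
R(T)\ge\frac T2\,sD\ge\frac{(c_2/C_1)^K}{8n^2}\sqrt{M^KT}\ge\frac{(cM)^{K/2}}{n^2}\sqrt T
\]
with $c=(c_2/C_1)^2/8$, which depends only on $f$. \qed

\end{document}
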